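# AN ASYMPTOTIC THEORY FOR CROSS-VALIDATORY SELECTION AMONG MANY GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a short list of linear models, delete-$d$ cross-validation imitates an information criterion with penalty $\lambda_n=1+n/(n-d)$. We study selection from all sparse subsets of $p$ regressors, where $p$ may far exceed $n$, with an arbitrary family of data splits. The regressors are Gaussian with a well-conditioned covariance matrix, the errors have four moments, and the true model has $k$ regressors. The training size is $o(n)$, and it exceeds both $\sqrt{nk}$ and the largest model size by logarithmic factors. The overlaps of the training sets define a matrix $K$ whose trace is $\lambda_n$. We show that overfitting is governed by $\gamma_n=\log\det(I+K)$: for sufficiently large coefficients, consistency has a sharp threshold at $\gamma_n=2\log p$. For uncorrelated regressors, the trace governs the signal strength that is needed and, above the threshold and with many splits, the worst-case loss. For the usual splitting schemes $\gamma_n/\lambda_n\sim r\log(1+1/r)$, where $r$ is the average number of times an observation is used for training. Smaller training sets are treated for uncorrelated regressors, fixed coefficients and a fixed number of disjoint training sets. There we find a necessary and sufficient condition for consistency, and the best training size is of order $\sqrt n$.

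*Key words and phrases:* Consistency, cross-validation, GIC, high dimension, Monte Carlo splitting, sharp threshold, subset selection.

## 1. Introduction

Let $y_i=x_i'\beta+e_i$, $i=1,\ldots,n$, where $x_i$ is a $p$-vector and $\beta$ has $k$ nonzero components, indexed by a set $\alpha_0$. We wish to find $\alpha_0$ in the class $\mathcal A_n$ of all subsets of $\{1,\ldots,p\}$ with at most $s$ elements, the empty set included. The delete-$d$ cross-validation (CV) method uses training sets $T_1,\ldots,T_N$ of size $m=n-d$. It selects a minimizer $\hat\alpha$ of

$$
CV(\alpha)=\frac{n}{dN}\sum_{t=1}^N\sum_{i\notin T_t}\{y_i-x_i'\hat\beta_t(\alpha)\}^2,\qquad \alpha\in\mathcal A_n, \tag{1.1}
$$

where $\hat\beta_t(\alpha)$ is the least squares estimator under model $\alpha$ computed from $T_t$. We call $(T_1,\ldots,T_N)$ the *scheme*. Three kinds of scheme are common.

**Example 1. Balanced splitting.** The training sets are all subsets of size $m$ (Geisser (1975)), or the blocks of a balanced incomplete block design (Shao (1993)).

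**Example 2. Monte Carlo splitting.** The training sets are drawn independently and uniformly (Picard and Cook (1984), Burman (1989)).

**Example 3. Disjoint training sets.** If $N=1$, this is the hold-out method. If $N=n/m$, it is $N$-fold CV with the roles of training and validation reversed.

For fixed $p$, Shao (1993) showed that the inconsistency of delete-1 CV is removed by letting $d/n\to1$; see also Zhang (1993). Shao (1997) placed this result in a general theory. In it, delete-$d$ CV behaves like the generalized information criterion (GIC) that charges

$$
\lambda_n=1+n/m \tag{1.2}
$$

per parameter, so that CV methods are classified by the limit of $d/n$. His condition (3.10) allows only boundedly many correct models of each fixed dimension. It therefore excludes subset selection with $k$ fixed and $p\to\infty$.

For information criteria the case of large $p$ is understood: the penalty has to be about $2\log p$ or more (Foster and George (1994), Chen and Chen (2008), Kim, Kwon and Choi (2012)). Less is known about CV. Yang (2007) and Zhang and Yang (2015) treated the comparison of a fixed number of procedures. Feng and Yu (2019) gave sufficient conditions for selection from a growing list of models on a penalized solution path. Lei (2020) obtained consistency by adding a test to CV. The effect of the number of splits has been studied mainly through variances and mean squared errors (Burman (1989), Arlot and Lerasle (2016), Nachum, Urbanke and Weinberger (2025)). We know of no sharp condition for the consistency of (1.1) when $p\to\infty$, even in Example 1.

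This paper gives such a condition for every scheme, assuming Gaussian regressors and a training size in the range (2.2)-(2.3) below. Formula (1.2) suggests the condition $\lambda_n>2\log p$, but in general this is wrong. The penalty implicit in CV is random, with mean approximately $\lambda_n$, and a search over many regressors finds those whose penalty happens to be small. The relevant quantity is $\log\det(I+K)$, where $K$ is an explicit matrix with trace $\lambda_n$. In Examples 1-3 the threshold is

$$
N\log(1+\lambda_n/N)=2\log p .
$$

Thus two methods with the same $d$ can fall on opposite sides of it.

Section 2 contains the assumptions and the definition of $K$. Section 3 gives the threshold and, for uncorrelated regressors, the required signal strength and the loss. Section 4 shows that a second source of overfitting appears when the training sets are very small. Section 5 gives some numerical values, and Section 6 contains the proofs.

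## 2. Notation and Definitions

The quantities $p\ge2$, $s\ge1$, $k$, $m$, $N$, $\beta$ and $\Sigma$ may depend on $n$, and limits are taken as $n\to\infty$. The scheme is non-random. A scheme drawn independently of the data is handled by conditioning on it. We say that CV is *consistent* if $P\{\hat\alpha=\alpha_0\}\to1$.

Throughout, the $x_i$ are independent and

$$
x_i\sim N(0,\Sigma),\qquad M^{-1}I\le\Sigma\le MI \tag{2.1}
$$

for a constant $M\geq 1$. The errors are independent of the $x_i$ and are i.i.d. from a fixed distribution with mean 0, variance $\sigma^2>0$ and a finite fourth moment. Since $\hat\alpha$ is unchanged by rescaling $y$, we take $\sigma=1$. Put $\ell=\log(np)$. We always assume that

$$
k\le s,\qquad m/n\to0,\qquad s\ell/m\to0. \tag{2.2}
$$

Except in Section 4, we also assume that

$$
n\ell(k+\ell)/m^2\to0. \tag{2.3}
$$

For bounded $s$ and $m$ of order $n/\log p$, these conditions allow any $p\to\infty$ with $\log p=o(n^{1/4})$.

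Let $X$ be the $n\times p$ design matrix, $e$ the error vector, $\theta=\sqrt n\beta$ and $\theta_{\min}=\min_{j\in\alpha_0}|\theta_j|$, with $\theta_{\min}=\infty$ if $k=0$. The loss of a model is $L(\alpha)=\|X\hat\beta(\alpha)-X\beta\|^2$, where $\hat\beta(\alpha)$ is fitted to all the data. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Put $\rho=(n+m)/(n-m)$, and define the $N\times N$ matrix $K$ by

$$
K_{tu}=\frac{\rho}{N}\left(\frac{n|T_t\cap T_u|}{m^2}-1\right).
$$

It is nonnegative definite, because

$$
K=\sum_{i=1}^n\phi_i\phi_i',\qquad \phi_i=\Big(\frac{\rho n}{N}\Big)^{1/2}\Big(\frac{1\{i\in T_t\}}{m}-\frac1n\Big)_{t\le N}. \tag{2.4}
$$

Its trace is exactly the $\lambda_n$ in (1.2). Define

$$
\gamma_n=\log\det(I+K).
$$

**Proposition 1.** (i) *For every scheme,* $\log(1+\lambda_n)\le\gamma_n\le N\log(1+\lambda_n/N)\le\lambda_n$.

(ii) *Under* (2.2)-(2.3), *in Examples* 1-3,

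$$
\frac{\gamma_n}{N\log(1+\lambda_n/N)}\to1\qquad\text{and}\qquad \|K\|\le\{1+o(1)\}\frac{\lambda_n}{N}+o(1).
$$

*In Example* 2 *these statements hold in probability. In Example* 1, $\|K\|\to0$ *and* $\gamma_n/\lambda_n\to1$.

By (2.2) and (i), both $\lambda_n$ and $\gamma_n$ tend to infinity.

## 3. The Delete-$d$ CV Method

We first describe the random penalty. Let $P_\alpha$ be the orthogonal projection in $\mathbb R^p$ onto the span of the columns of $\Sigma^{1/2}$ indexed by $\alpha$, and write $P_0=P_{\alpha_0}$. With $\nu=\|e\|^2/n$, define

$$
\mu=\Sigma^{1/2}\theta,\qquad \zeta=\frac{\Sigma^{-1/2}X'e}{\sqrt n},\qquad W_t=\frac{\sqrt n}{m}\Sigma^{-1/2}X_{T_t}'e_{T_t}-\frac{\|e_{T_t}\|^2}{m\nu}\zeta ,
$$

where the subscript $T_t$ selects rows. For a projection $\Pi$, let

$$
Q(\Pi)=\frac\rho N\sum_{t=1}^N\|\Pi W_t\|^2 .
$$

Given $e$, the vectors $\zeta,W_1,\ldots,W_N$ are jointly normal, $\zeta\sim N(0,\nu I)$, and $\zeta$ is independent of the $W_t$. The vectors $(\rho/N)^{1/2}(W_{1j},\ldots,W_{Nj})'$, $j\le p$, are then i.i.d. with mean zero. Call their covariance matrix $K_e$. If $\Pi$ is non-random with rank $q$, then

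$$
E\{\exp(-\tau Q(\Pi))\mid e\}=\det(I+2\tau K_e)^{-q/2},\qquad\tau\ge0. \tag{3.1}
$$

Lemma 1 in Section 6 shows that $K_e$ may be replaced by $K$ for our purposes.

For a model $\alpha$, let $J=\alpha\setminus\alpha_0$ be the added regressors and $O=\alpha_0\setminus\alpha$ the omitted ones. Put $\Pi_J=P_\alpha-P_{\alpha\cap\alpha_0}$ and $\Pi_O=P_0-P_{\alpha\cap\alpha_0}$. These are projections of ranks $|J|$ and $|O|$. Define

$$
\Gamma(\alpha)=-\|P_\alpha(\mu+\zeta)\|^2+Q(P_\alpha),
$$

$$
R(\alpha)=|J|+|O|+\|\theta_O\|^2+\|\Pi_J\zeta\|^2+\|\Pi_O\zeta\|^2+Q(\Pi_J)+Q(\Pi_O).
$$

**Theorem 1.** *Assume* (2.1)-(2.3). *For any sequence of schemes there are constants $\epsilon_n\to0$ such that, with probability tending to one,*

$$
\big|CV(\alpha)-CV(\alpha_0)-\{\Gamma(\alpha)-\Gamma(\alpha_0)\}\big|\le\epsilon_nR(\alpha)\quad\text{for all }\alpha\in\mathcal A_n. \tag{3.2}
$$

The criterion $\Gamma$ has the form of a GIC, with $Q(P_\alpha)$ in place of $\lambda_n|\alpha|$. The error in (3.2) is small relative to the realized penalty. This is essential, since the models that cause overfitting may have penalties far below their means.

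To see what to expect, add one irrelevant regressor to $\alpha_0$. This lowers $\Gamma$ when an approximately $\chi_1^2$ variable exceeds an independent penalty $Q$. On a logarithmic scale that event has probability $E\exp(-Q/2)$, which is about $\exp(-\gamma_n/2)$ by (3.1). There are about $p$ regressors to try. Our main result shows that this calculation gives the threshold for the full search over $\mathcal A_n$, with correlated regressors.

**Theorem 2.** *Assume* (2.1)-(2.3), *and let the schemes be arbitrary.*

(i) *Suppose that*

$$
\liminf_{n\to\infty}\frac{\gamma_n}{2\log p}>1 \tag{3.3}
$$

*and*

$$
\frac{\theta_{\min}^2}{\lambda_n\log(k+2)}\to\infty. \tag{3.4}
$$

*Then CV is consistent.*

(ii) *Suppose that $k<s$, $k\le p/2$ and $\limsup\gamma_n/(2\log p)<1$. Then $P\{\hat\alpha=\alpha_0\}\to0$, whatever the sizes of the nonzero coefficients.*

**Remark 1.** Condition (3.4) says that $m\min_{j\in\alpha_0}\beta_j^2/\log(k+2)\to\infty$. It holds when the nonzero coefficients are fixed. If $p$ is fixed as well, (3.3) holds for every scheme. This is why the scheme plays no role in the classification for fixed $p$.

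**Remark 2.** The threshold does not depend on $\Sigma$ or on the error distribution. The boundary case $\gamma_n/(2\log p)\to1$ is not decided by the theorem.

The determinant measures the protection against irrelevant regressors. The next result shows that the trace measures what this protection costs.

**Theorem 3.** *Assume* (2.1)-(2.3), $\Sigma=I$ *and* $k\ge1$.

(i) *If $\limsup\theta_{\min}^2/\lambda_n<1$, then CV is not consistent.*

(ii) *Suppose that* (3.3) *holds and $\|K\|=o(\lambda_n)$. Then CV is consistent if, for some fixed $\delta>0$,*

$$
\theta_{\min}\ge(1+\delta)\Big\{\sqrt{\lambda_n}+\big(1+\|K\|^{1/2}\big)\sqrt{2\log k}\Big\}. \tag{3.5}
$$

(iii) *Suppose that* (3.3) *holds and $\|K\|=o(\lambda_n)$. Then $L(\hat\alpha)\le\{1+o_p(1)\}k\lambda_n$, whatever the sizes of the nonzero coefficients. If $\theta_j^2=c\lambda_n$ for all $j\in\alpha_0$, with fixed $c\in(0,1)$, then $L(\hat\alpha)=\{c+o_p(1)\}k\lambda_n$.*

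In Examples 1-3, the condition $\|K\|=o(\lambda_n)$ holds whenever $N\to\infty$. Combining the results gives the exact price of a limited number of splits.

**Corollary 1.** *Assume* (2.1) *with $\Sigma=I$. Let $k\ge1$ be fixed, $s>k$, $p\to\infty$, $\log p=o(n^{1/4})$ and $s\ell\log p=o(n)$. Suppose that $N/\log p\to c\in(0,\infty]$, and put*

$$
\kappa(c)=c\{\exp(2/c)-1\},\qquad\kappa(\infty)=2 .
$$

*If $\liminf\theta_{\min}^2/\log p>\kappa(c)$, then Monte Carlo CV with $N$ splits is consistent for a suitable $m$. If $\limsup\theta_{\min}^2/\log p<\kappa(c)$, then no scheme with $N$ splits that satisfies* (2.2)-(2.3) *is consistent.*

We return to the examples, under the conditions of the theorems.

**Example 1. (continued)** The critical training size is $n/(2\log p)$. For $\Sigma=I$ and $m$ slightly smaller than this, the right side of (3.5) is within a factor arbitrarily close to one of $\sqrt{2\log p}+\sqrt{2\log k}$. With normal errors, this is the boundary for exact recovery by any method (Butucea, Ndaoud, Stepanova and Tsybakov (2018), Ndaoud and Tsybakov (2020)). If $\log k=o(\log p)$, the bound in Theorem 3(iii) is likewise close to the minimax value $2k\log(p/k)$ (see Su and Candès (2016)). This choice of $m$ uses neither $\sigma$ nor $k$.

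**Example 2. (continued)** Let $r=Nm/n$, the average number of training sets containing an observation. By Proposition 1,

$$
\gamma_n/\lambda_n\sim r\log(1+1/r). \tag{3.6}
$$

No scheme with the same $N$ and $m$ has an asymptotically larger ratio. Formula (3.6) also holds in Examples 1 and 3.

**Example 3. (continued)** Reversed $N$-fold CV has $r=1$. Its threshold is $N=2\log_2p$, whereas (1.2) would suggest $2\log p$. For the hold-out method the threshold is $n/m=p^{2+o(1)}$.

In conclusion, the schemes in Examples 1-3 with $d/n\to1$, which all belong to Class 2 of Shao (1997), separate into three classes when $p\to\infty$.

*Class A: $r\to\infty$.* Here $\gamma_n\sim\lambda_n$, and the threshold is that of the GIC.

*Class B: $r$ has a positive finite limit.* Consistency requires a mean penalty larger by the factor $1/\{r\log(1+1/r)\}$.

*Class C: $r\to0$.* Consistency requires a mean penalty of larger order than $\log p$.

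## 4. Small Training Sets

Theorem 2 suggests that a shortage of splits can always be offset by reducing $m$. This fails outside the range (2.3). In a very small training set, an irrelevant regressor can improve the fit by accidentally correcting the errors in the estimates of the true coefficients. For a fixed number of disjoint training sets we can account for both effects exactly.

**Theorem 4.** *Assume* (2.1)-(2.2) *with $\Sigma=I$. Let $N$, $k\ge1$ and the nonzero coefficients be fixed, let $p>k$ and $s>k$, and let the training sets be disjoint. Then CV is consistent if and only if*

$$
p\left(\frac mn+\frac1m\right)^{N/2}\to0. \tag{4.1}
$$

**Remark 3.** The left side of (4.1) is smallest at $m=\sqrt n$, where the condition becomes $p=o(n^{N/4})$. In this setting the hold-out method can therefore handle only $o(n^{1/4})$ regressors. The theorem also shows that, for fixed $k$, the power of $n$ in (2.3) cannot be improved.

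## 5. Numerical Values

Solving $N\log(1+\lambda_n/N)=2\log p$ gives the critical mean penalty $N(p^{2/N}-1)$. Table 1 evaluates it for $p=1000$. The entries come from this first-order formula and are not simulation results.

Table 1. Critical value of $\lambda_n=1+n/m$ for $p=1000$.

| $N$ | 1 | 2 | 5 | 10 | 20 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\lambda_n$ | $10^6$ | 1998 | 74.2 | 29.8 | 19.9 | 14.8 | 13.8 |

## 6. Proofs

Below, $C$ denotes positive constants that do not depend on $n$ or $\alpha$. We use three standard facts.

(F1) The singular values of an $m\times q$ standard normal matrix, $q\le m$, lie within $\sqrt q+x$ of $\sqrt m$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek (2001)).

(F2) If $\xi\sim N(0,S)$, then $P\{\|\xi\|>\sqrt{\operatorname{tr}S}+\sqrt{2x\|S\|}\}\le\exp(-x)$, by Gaussian concentration. Also $E\|\xi\|^4\le3(\operatorname{tr}S)^2$, so the Paley-Zygmund inequality gives $P\{\|\xi\|^2\ge c\operatorname{tr}S\}\ge(1-c)^2/3$ for $0<c<1$.

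(F3) If $\xi,\xi^*$ are jointly normal standard vectors with cross-covariance $\varrho I$, then $P\{\xi\in E,\xi^*\in E\}\le P\{\xi\in E\}^{2/(1+|\varrho|)}$ for every Borel set $E$. This follows from hypercontractivity (Nelson (1973)).

**Proof of Proposition 1.** Part (i) follows by applying $\prod(1+x_i)\ge1+\sum x_i$ and Jensen's inequality to the eigenvalues of $K$.

In Example 1, the $n\times n$ matrix $(\phi_i'\phi_j)$ has constant diagonal, constant off-diagonal entries and zero row sums. Hence the nonzero eigenvalues of $K$ all equal $\lambda_n/(n-1)$, which tends to 0. Thus $\gamma_n\sim\lambda_n$, and (i) gives the rest.

In Example 2, $K=(\lambda_n/N)(I+S)$, where $S$ has zero diagonal. By the hypergeometric variance formula, its other entries have mean 0 and variance $1/(n-1)$. So $(\lambda_n/N)\|S\|_F=O_p(\lambda_n/\sqrt n)=o_p(1)$. For symmetric $Z$,

$$
|\log\det(I+Z)-\operatorname{tr}Z|\le\|Z\|_F^2\qquad\text{if }\|Z\|\le1/2. \tag{6.1}
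$$

Taking $Z=\lambda_nS/(N+\lambda_n)$ gives $\gamma_n=N\log(1+\lambda_n/N)+o_p(1)$. The bound on $\|K\|$ is immediate.

In Example 3, put $x=\rho n/(mN)=(n/d)\lambda_n/N$. The eigenvalues are $x$, with multiplicity $N-1$, and $x-\rho\ge0$. Hence $\|K\|\le x$ and $\gamma_n\ge N\log(1+x)-\log(1+\rho)$. Since $\gamma_n\to\infty$, the result follows from (i). ∎

Write $\gamma_e=\log\det(I+K_e)$ and $c_t=\|e_{T_t}\|^2/(m\nu)-1$. The fourth moment assumption gives $\nu\to_p1$ and

$$
N^{-1}\textstyle\sum_tc_t^2=O_p(1/m). \tag{6.2}
$$

**Lemma 1.** *Under* (2.2)-(2.3),

$$
\operatorname{tr}K_e/\lambda_n\to_p1,\qquad\|K_e\|\le\|K\|+o_p(\sqrt{\lambda_n}/\ell),\qquad\gamma_e\ge\min(\gamma_n,3\ell)-o_p(1).
$$

*If $\gamma_n\le3\ell$, then $\gamma_e=\gamma_n+o_p(1)$.*

**Proof.** Computing covariances gives $K_e=K+Z_1-Z_2$, where $Z_1=\sum_i(e_i^2-1)\phi_i\phi_i'$ and $Z_2=(\rho\nu/N)(c_tc_u)_{t,u}$. The matrix $Z_2$ is nonnegative definite, and its trace is $o_p(1)$ by (6.2). Since $\|\phi_i\|^2\le\rho n/m^2=o(\ell^{-2})$,

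$$
E\|Z_1\|_F^2=E(\operatorname{tr}Z_1)^2=\operatorname{Var}(e_1^2)\sum_i\|\phi_i\|^4=o(\lambda_n/\ell^2).
$$

This proves the first two assertions.

Choose $c\in(0,1]$ with $\log\det(I+cK)=\min(\gamma_n,3\ell)$, and put $S=c^{1/2}(I+cK)^{-1/2}$. Then $\|S\phi_i\|^2=o(\ell^{-2})$ uniformly in $i$. Also $\sum_i\|S\phi_i\|^2\le3\ell$, because $x/(1+x)\le\log(1+x)$. The same calculation shows that the trace and the Frobenius norm of $S(Z_1-Z_2)S$ are $o_p(1)$. By (6.1),

$$
\log\det(I+cK_e)=\log\det(I+cK)+o_p(1).
$$

The left side is at most $\gamma_e$, with equality if $c=1$. ∎

For $j\notin\alpha_0$, let $u_j$ be the $j$th column of $(I-P_0)\Sigma^{1/2}$. For $j\in\alpha_0$, let $u_j$ be the $j$th column of $P_0\Sigma^{-1/2}$. Given $\alpha$, put $F=J\cup O$, $D=\alpha\cap\alpha_0$ and $U=\alpha\cup\alpha_0$. In blocks of matrices and vectors, the subscript 0 stands for $\alpha_0$.

**Lemma 2.** *For every $\alpha$ and every $x\in\mathbb R^p$,*

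$$
\sum_{j\in F}(u_j'x)^2\le C\{\|\Pi_Jx\|^2+\|\Pi_Ox\|^2\},\qquad\|\Pi_Ox\|^2\le M\sum_{j\in O}(u_j'x)^2 .
$$

**Proof.** The $u_j$, $j\in O$, lie in the range of $\Pi_O$. Their Gram matrix is a principal submatrix of $\Sigma_{00}^{-1}$, so its eigenvalues are at least $1/M$. They therefore span that range, and the second inequality follows.

All $u_j$, $j\in F$, lie in the range of $P_U-P_D$. Hence the first sum is at most $2M\|(P_U-P_D)x\|^2$. A vector $h$ in this range equals $(I-P_D)\Sigma^{1/2}w$, with $w$ supported on $F$ and $\|w\|^2\le M\|h\|^2$. Splitting $w$ between $J$ and $O$ gives $h=h_1+h_2$, with $h_1,h_2$ in the ranges of $\Pi_J,\Pi_O$ and $\|h_1\|^2+\|h_2\|^2\le M^2\|h\|^2$. Thus $(h'x)^2\le M^2\|h\|^2\{\|\Pi_Jx\|^2+\|\Pi_Ox\|^2\}$. Take $h=(P_U-P_D)x$. ∎

**Proof of Theorem 1.** In Steps 1-4 we fix one training set $T$, with complement $V$.

*Step 1. An identity.* Put

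$$
G=X_T'X_T/m,\quad H=X_V'X_V/d,\quad a=X_T'e_T/m,\quad b=X_V'e_V/d .
$$

The estimation error $v=v(\alpha)=\hat\beta_t(\alpha)-\beta$ is determined by $(Gv)_\alpha=a_\alpha$ and $v_j=-\beta_j$ for $j\notin\alpha$. Up to a term free of $\alpha$, $CV(\alpha)$ is the average over splits of $ng(v(\alpha))$, where $g(v)=v'Hv-2b'v$.

Let $\bar v=v(\alpha_0)$ and $\hat b=b-H\bar v$. Let $\psi$ be supported on $\alpha_0$ with $(G\psi)_0=\hat b_0$. Define two vectors that do not depend on $\alpha$:

$$
A=(\beta+\bar v)+(a-G\bar v),\qquad B=\psi+(\hat b-G\psi).
$$

In each, the first term is supported on $\alpha_0$ and the second on its complement. The difference $\Delta=v(\alpha)-\bar v$ is supported on $U$ and is determined by

$$
\Delta_O=-A_O,\qquad(G\Delta)_D=0,\qquad(G\Delta)_J=A_J .
$$

Since $\hat b'\Delta=\psi'G\Delta+(\hat b-G\psi)'\Delta$,

$$
g(v(\alpha))-g(\bar v)=\Delta'H\Delta-2\hat b'\Delta=\Delta'H\Delta-2B_O'(G\Delta)_O-2B_J'\Delta_J. \tag{6.3}
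$$

This is a quadratic form in $(A_F,B_F)$ alone. Its matrix is built by a fixed number of sums and products from $G_{\alpha\alpha}^{-1}$ and blocks of $G_{UU}$ and $H_{UU}$.

*Step 2. Population Gram matrices.* A superscript $\circ$ denotes the quantities of Step 1 with $G$ and $H$ replaced by $\Sigma$, and with $a,b$ unchanged. Identity (6.3) holds for them too. Put $\tilde W=W_t+c_t\zeta$. Then

$$
\sqrt n\,\Sigma^{-1/2}a=\zeta+\tilde W,\qquad\sqrt n\,\Sigma^{-1/2}b=\zeta-(m/d)\tilde W,
$$

and $\sqrt n\,\Sigma^{1/2}\{\beta+v^\circ(\alpha)\}=P_\alpha(\mu+\zeta+\tilde W)$. Since $\rho=1+2m/d$, expansion gives, up to a term free of $\alpha$,

$$
ng^\circ(v^\circ(\alpha))=-\|P_\alpha(\mu+\zeta)\|^2+\rho\|P_\alpha\tilde W\|^2+\frac{2m}d(\mu+\zeta)'P_\alpha\tilde W. \tag{6.4}
$$

Moreover $\sqrt nA_j^\circ=\theta_j+u_j'(\zeta+\tilde W)$ for all $j$. The value of $\sqrt nB_j^\circ$ is $u_j'\{\zeta-(m/d)\tilde W\}$ for $j\notin\alpha_0$, and $-(n/d)u_j'\tilde W$ for $j\in\alpha_0$. By Lemma 2,

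$$
n\|A_F^\circ\|^2+n\|B_F^\circ\|^2\le C\Big[\|\theta_O\|^2+\sum_{\Pi\in\{\Pi_J,\Pi_O\}}\{\|\Pi\zeta\|^2+\|\Pi\tilde W\|^2\}\Big]. \tag{6.5}
$$

*Step 3. Good splits.* Define

$$
\delta_T=\max_{|S|\le2s}\max\{\|G_{SS}-\Sigma_{SS}\|,\|H_{SS}-\Sigma_{SS}\|\},\qquad\nu_T=1+\frac{\|e_T\|^2}m+\frac{\|e_V\|^2}d .
$$

Put $\delta_n=C_1\sqrt{s\ell/m}$ and $\eta_n=C_1\sqrt{n\ell(k+\ell)}/m$. Both tend to zero. Call $T$ *good* if

$$
\delta_T\le\delta_n,\qquad\sqrt n\max_j\{|A_j-A_j^\circ|+|B_j-B_j^\circ|\}\le\eta_n\sqrt{\nu_T}. \tag{6.6}
$$

We claim that, for any fixed $q$, the constant $C_1$ can be chosen so that $P\{T\text{ is not good}\mid e\}\le(np)^{-q}$ for large $n$. The first inequality in (6.6) follows from (F1) and a union bound.

For the second, note that given $e$ the law of $(G,H,a,b)$ depends only on $\|e_T\|$ and $\|e_V\|$, by rotation invariance. We may therefore replace $e_T,e_V$ by $\|e_T\|\xi_1/\|\xi_1\|$ and $\|e_V\|\xi_2/\|\xi_2\|$, where $\xi_1,\xi_2$ are independent standard normal vectors. Except with probability exponentially small in $m$, we have $\|\xi_1\|^2\ge m/2$ and $\|\xi_2\|^2\ge d/2$. The differences $A-A^\circ$ and $B-B^\circ$ are linear in $(e_T,e_V)$. So it suffices to prove the bound, without the factor $\sqrt{\nu_T}$, when $(e_T,e_V)$ is $(\xi_1,0)$ or $(0,\xi_2)$.

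Put $\delta_0=\sqrt{(k+\ell)/m}$. By (F1) and (F2), with the required probability,

$$
\|G_{00}-\Sigma_{00}\|+\|H_{00}-\Sigma_{00}\|+\|\bar v\|+\|\psi\|\le C\delta_0 .
$$

On $\alpha_0$,

$$
(A-A^\circ)_0=(G_{00}^{-1}-\Sigma_{00}^{-1})a_0,
$$

$$
(B-B^\circ)_0=(G_{00}^{-1}-\Sigma_{00}^{-1})b_0-(G_{00}^{-1}H_{00}G_{00}^{-1}-\Sigma_{00}^{-1})a_0 .
$$

Given $X$, on the event that the two matrix bounds hold, each coordinate is centered normal with standard deviation at most $C\delta_0/\sqrt m$.

For $j\notin\alpha_0$, let $X(\alpha_0)$ consist of the true columns, and write the $j$th column of $X$ as $X(\alpha_0)\Sigma_{00}^{-1}\Sigma_{0j}+\tilde x$. The entries of $\tilde x$ are i.i.d. centered normal with variance at most $M$, and are independent of $X(\alpha_0)$ and the errors. The equations defining $\bar v$ and $\psi$ give

$$
A_j-A_j^\circ=-\tilde x_T'X_T\bar v/m,\qquad B_j-B_j^\circ=-\tilde x_V'X_V\bar v/d-\tilde x_T'X_T\psi/m .
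$$

Given $X(\alpha_0)$ and the errors, these are again centered normal, with standard deviations at most $C\delta_0/\sqrt m$ on the event above. A union bound over $j\le p$ proves the claim.

*Step 4. The error for one split.* Let $\mathcal E_T(\alpha)$ be $n$ times the absolute difference between (6.3) and its $\circ$ version. If $T$ is good, the matrices of the two quadratic forms are bounded and differ by at most $C\delta_n$ in norm. Hence (6.6) gives

$$
\mathcal E_T(\alpha)\le C(\delta_n+\eta_n)\{\nu_T|F|+n\|A_F^\circ\|^2+n\|B_F^\circ\|^2\}. \tag{6.7}
$$

There may be exponentially many splits, so we also need a bound for those that are not good. Let $\chi_T=1+\max_{|S|\le s}\|G_{SS}^{-1}\|$. Since $v(\alpha)_\alpha=G_{\alpha\alpha}^{-1}(a_\alpha+G_{\alpha O}\beta_O)$, for every $T$ and $\alpha$ we have

$$
\mathcal E_T(\alpha)\le Y_T(1+\|\beta_O\|^2),\qquad Y_T=Cn\chi_T^2(1+\delta_T)^3(1+\|a\|^2+\|b\|^2). \tag{6.8}
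$$

After whitening, each diagonal element of $G_{SS}^{-1}$ is distributed as $m/\chi^2_{m-|S|+1}$. With $w=\lfloor m/8\rfloor$ and $s\le m/4$, its $w$th moment is

$$
\prod_{i=1}^w\frac m{m-|S|+1-2i}\le2^w .
$$

Thus $\|G_{SS}^{-1}\|$ has $L^w$ norm at most $2Ms$. There are at most $(p+1)^s\le\exp(w)$ sets $S$, so $\chi_T$ has $L^w$ norm at most $Cs$. The fixed moments of $\delta_T$ are bounded by powers of $p$, and $a,b$ are normal given $e$. By Hölder's inequality, $\{E(Y_T^2\mid e)\}^{1/2}\le(np)^{C_2}\nu_T$, with $C_2$ independent of $q$. Take $q=2C_2+2$ in Step 3. The Cauchy-Schwarz inequality and $E\nu_T=3$ give

$$
E[Y_T1\{T\text{ is not good}\}]\le3/(np). \tag{6.9}
$$

*Step 5. Averaging.* Let $\alpha\ne\alpha_0$, so that $1+\|\beta_O\|^2\le R(\alpha)$. The average of the $\nu_{T_t}$ is $O_p(1)$. By (6.2) and the Cauchy-Schwarz inequality, uniformly over projections $\Pi$,

$$
\frac\rho N\sum_t\|\Pi(W_t+c_t\zeta)\|^2=Q(\Pi)+o_p(1)\{Q(\Pi)+\|\Pi\zeta\|^2\}. \tag{6.10}
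$$

It follows from (6.5) and (6.7)-(6.10) that the average of $\mathcal E_{T_t}(\alpha)$ is $o_p(1)R(\alpha)$, uniformly in $\alpha$.

Finally, subtract (6.4) at $\alpha_0$ from (6.4) at $\alpha$ and average over splits. We have $P_\alpha-P_0=\Pi_J-\Pi_O$, and both $\|\Pi_J\mu\|^2$ and $\|\Pi_O\mu\|^2$ are at most $\|(I-P_D)\mu\|^2\le M\|\theta_O\|^2$. Since $m/d\to0$, the last term of (6.4) contributes $o_p(1)R(\alpha)$. By (6.10), the other two contribute $\Gamma(\alpha)-\Gamma(\alpha_0)+o_p(1)R(\alpha)$. ∎

**Proof of Theorem 2.** (i) Put $h=(I-P_\alpha)\mu$, so that $\|h\|^2\ge\|\theta_O\|^2/M$. Then

$$
\Gamma(\alpha)-\Gamma(\alpha_0)=\|h\|^2+2h'\zeta+\|\Pi_O\zeta\|^2-\|\Pi_J\zeta\|^2+Q(\Pi_J)-Q(\Pi_O).
$$

By (F2), Lemma 1 and $\|u_j\|^2\le M$,

$$
\max_{j\in\alpha_0}\frac\rho N\sum_t(u_j'W_t)^2=O_p\{\lambda_n\log(k+2)\}.
$$

Lemma 2 and (3.4) now give $Q(\Pi_O)+|O|\le o_p(1)\|h\|^2$, uniformly in $\alpha$. By Theorem 1, there are constants $\epsilon=\epsilon_n\to0$ such that, with probability tending to one, every $\alpha$ with $CV(\alpha)\le CV(\alpha_0)$ satisfies

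$$
Z_\alpha:=(1+\epsilon)\|\Pi_J\zeta\|^2-2h'\zeta-(1-\epsilon)\{Q(\Pi_J)+\|h\|^2\}+\epsilon|J|\ge0 .
$$

We may also assume that $|\nu-1|\le\epsilon$.

Given $e$, the variables $\Pi_J\zeta$, $h'\zeta$ and $Q(\Pi_J)$ are independent, because $\Pi_Jh=0$. Fix $\eta\in(0,1/2)$ and let $\tau=(1-\eta)/2$. We use (3.1), the normal and chi-square moment generating functions, and the inequality $\log(1+cx)\ge c\log(1+x)$ for $0\le c\le1$. For large $n$ they give

$$
E\{\exp(\tau Z_\alpha)\mid e\}\le\big[C_\eta\exp\{-(1-2\eta)\gamma_e/2\}\big]^{|J|}\exp(-\eta\|h\|^2/8)\le\pi_1^{|J|}\pi_2^{|O|},
$$

where $\pi_1$ is the quantity in square brackets and $\pi_2=\exp\{-\eta\theta_{\min}^2/(8M)\}$. Hence

$$
P\{Z_\alpha\ge0\text{ for some }\alpha\ne\alpha_0\mid e\}\le(1+\pi_1)^p(1+\pi_2)^k-1 .
$$

For small $\eta$, Lemma 1, (3.3) and $\gamma_n\to\infty$ give $p\pi_1\to_p0$. Also $k\pi_2\to0$ by (3.4). This proves (i).

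(ii) Here $p\to\infty$, since $\gamma_n\to\infty$. For $j\notin\alpha_0$, let $\bar u_j=u_j/\|u_j\|$, so that $P_{\alpha_0\cup\{j\}}-P_0=\bar u_j\bar u_j'$. Fix $\eta>0$ and define

$$
E_j=\big\{(\bar u_j'\zeta)^2\ge(1+\eta)[Q(\bar u_j\bar u_j')+1]\big\}.
$$

If (3.2) and $E_j$ hold and $n$ is large, then $CV(\alpha_0\cup\{j\})<CV(\alpha_0)$. It suffices to show that some $E_j$ occurs with probability tending to one.

Given $e$, the $E_j$ have a common probability $\pi$. For some $c_\eta>0$, $P\{\chi_1^2\ge x\}\ge c_\eta\exp\{-(1+\eta)x/2\}$ for all $x\ge0$. When $\nu\ge1/(1+\eta)$, (3.1) therefore gives

$$
\pi\ge c_\eta'\det\{I+(1+\eta)^3K_e\}^{-1/2}\ge c_\eta'\exp\{-(1+\eta)^3\gamma_e/2\}.
$$

By Lemma 1, for small $\eta$ there is a $\delta>0$ such that $\pi\ge p^{\delta-1}$ with probability tending to one. Fix such an $e$.

The event $E_j$ says that the standard normal vector $X\Sigma^{-1/2}\bar u_j$ lies in a set that does not depend on $j$. Two of these vectors have cross-covariance $(\bar u_j'\bar u_l)I$. Since $\|u_l\|^2\ge1/M$, we have $\sum_{l\notin\alpha_0}(\bar u_j'\bar u_l)^2\le M^2$. So for each $j$, at most $M^2(\log p)^4$ indices $l$ have $|\bar u_j'\bar u_l|>(\log p)^{-2}$. For those, bound $P(E_j\cap E_l\mid e)$ by $\pi$. For the others, (F3) and $\pi\ge1/p$ give the bound $\pi^2\exp(2/\log p)$. Chebyshev's inequality, applied to the number of events that occur, yields

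$$
P\{\text{no }E_j\text{ occurs}\mid e\}\le\exp(2/\log p)-1+\frac{M^2(\log p)^4}{(p-k)\pi}\to0. \qquad\blacksquare
$$

**Proof of Theorem 3.** For $\Sigma=I$, put $Q_j=(\rho/N)\sum_tW_{tj}^2$. Then

$$
\Gamma(\alpha)=\sum_{j\in\alpha}\{Q_j-(\theta_j+\zeta_j)^2\},\qquad R(\alpha)=\sum_{j\in F}(1+\theta_j^2+\zeta_j^2+Q_j).
$$

(i) Choose constants $c<c'<1$ and $j\in\alpha_0$ with $\theta_j^2\le c\lambda_n$. By (F2) and Lemma 1, $Q_j\ge c'\lambda_n$ with probability bounded away from zero. Since $\zeta_j=O_p(1)$, (3.2) shows that $CV(\alpha_0\setminus\{j\})<CV(\alpha_0)$ with probability bounded away from zero.

(ii) Fix a small $\eta>0$. Markov's inequality and (3.1) with $\tau=1/(2+4\eta)$ give, for $\nu$ close to 1,

$$
P\{Q_j<(1+\eta)(\zeta_j^2+1)\mid e\}\le C_\eta\exp\{-\gamma_e/(2+4\eta)\}.
$$

By (3.3) and Lemma 1, this is $o_p(1/p)$. Hence there is a $c_0>0$ such that, with probability tending to one,

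$$
Q_j-\zeta_j^2\ge c_0(1+\zeta_j^2+Q_j)\qquad\text{for all }j\notin\alpha_0. \tag{6.11}
$$

By (F2), Lemma 1 and $\|K\|=o(\lambda_n)$,

$$
\max_{j\in\alpha_0}(|\zeta_j|+\sqrt{Q_j})\le\{1+o_p(1)\}\big\{\sqrt{\lambda_n}+(1+\|K\|^{1/2})\sqrt{2\log k}\big\}.
$$

By (3.5), there is then a $c_1>0$ such that, with probability tending to one,

$$
(\theta_j+\zeta_j)^2-Q_j\ge c_1(1+\theta_j^2+\zeta_j^2+Q_j)\qquad\text{for all }j\in\alpha_0 .
$$

Thus $\Gamma(\alpha)-\Gamma(\alpha_0)\ge\min(c_0,c_1)R(\alpha)$ for all $\alpha$, and (3.2) gives consistency.

(iii) Inequality (6.11) still holds. Also $\sum_{j\in\alpha_0}\zeta_j^2=O_p(k)$. Since $\operatorname{Var}(Q_j\mid e)\le2\|K_e\|\operatorname{tr}K_e=o_p(\lambda_n^2)$, we have $\sum_{j\in\alpha_0}|Q_j-\lambda_n|=o_p(k\lambda_n)$.

Let $J,O$ refer to $\hat\alpha$, and put $S=\sum_{j\in J}(1+\zeta_j^2+Q_j)$. The inequality $CV(\hat\alpha)\le CV(\alpha_0)$, with (3.2) and (6.11), gives

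$$
\|\theta_O\|^2+(c_0/2)S\le\{1+o_p(1)\}k\lambda_n .
$$

So $R(\hat\alpha)$ and $R(\hat\alpha\cap\alpha_0)$ are $O_p(k\lambda_n)$. The inequality $CV(\hat\alpha)\le CV(\hat\alpha\cap\alpha_0)$ then gives $S=o_p(k\lambda_n)$. By (F1), all principal submatrices of $X'X/n$ of order at most $2s$ are uniformly within $o_p(1)$ of the identity. Splitting the loss into squared bias and projected noise, we obtain

$$
L(\hat\alpha)=\{1+o_p(1)\}\{\|\theta_O\|^2+\|\zeta_{\hat\alpha}\|^2\}=\|\theta_O\|^2+o_p(k\lambda_n). \tag{6.12}
$$

This proves the upper bound.

If $\theta_j^2=c\lambda_n$ on $\alpha_0$, then $R(\emptyset)=O_p(k\lambda_n)$, and $CV(\hat\alpha)\le CV(\emptyset)$ gives $\Gamma(\hat\alpha)\le o_p(k\lambda_n)$. On the other hand, by (6.11),

$$
\Gamma(\hat\alpha)\ge(1-c)\lambda_n|\hat\alpha\cap\alpha_0|-o_p(k\lambda_n).
$$

Hence $|\hat\alpha\cap\alpha_0|=o_p(k)$, and (6.12) completes the proof. ∎

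**Proof of Corollary 1.** For the first assertion, choose $m$ so that $\lambda_n/\log p$ converges to a number strictly between $\kappa(c)$ and $\liminf\theta_{\min}^2/\log p$. Then (2.2)-(2.3) hold. Proposition 1 gives (3.3) and $\|K\|=o(\lambda_n)$ in probability, and Theorem 3(ii) applies.

Conversely, suppose that CV is consistent. Theorem 2(ii), applied along subsequences, gives $\liminf\gamma_n/\log p\ge2$. Proposition 1(i) then gives $\liminf\lambda_n/\log p\ge\kappa(c)$. Under the second hypothesis, this contradicts Theorem 3(i). ∎

**Proof of Theorem 4.** Identity (6.3) and the bound on $\delta_T$ do not use (2.3). Since $N$ is fixed, $\max_t\delta_{T_t}\to_p0$. Let $\mathbf A_j,\mathbf B_j\in\mathbb R^N$ collect the values of $A_j,B_j$ over the splits. Replacing $G$ and $H$ by $I$ in the matrix of the quadratic form (6.3) gives, uniformly in $\alpha$,

$$
\begin{aligned}
\frac Nn\{CV(\alpha)-CV(\alpha_0)\}={}&\sum_{j\in O}(\|\mathbf A_j\|^2+2\mathbf A_j'\mathbf B_j)+\sum_{j\in J}(\|\mathbf A_j\|^2-2\mathbf A_j'\mathbf B_j)\\
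&+o_p(1)\sum_{j\in F}(\|\mathbf A_j\|^2+\|\mathbf B_j\|^2).
\end{aligned} \tag{6.13}
$$

For $j\in\alpha_0$, each entry of $\mathbf A_j$ tends in probability to $\beta_j\ne0$, and $\mathbf B_j\to_p0$. So, with probability tending to one, omitted regressors make positive contributions to (6.13), including their share of the remainder.

Condition on $\mathcal F=\sigma(X(\alpha_0),e)$. For a split $T$, put $\hat e=e-X\bar v$. If $x$ is the $j$th column of $X$ and $j\notin\alpha_0$, then

$$
A_j=x_T'\hat e_T/m,\qquad B_j=x_V'\hat e_V/d-x_T'X_T\psi/m .
$$

Thus the pairs $(\mathbf A_j,\mathbf B_j)$, $j\notin\alpha_0$, are conditionally i.i.d. and centered normal.

The entries of $\mathbf A_j$ are independent, because the training sets are disjoint. Their variances are $\{1+o_p(1)\}/m$. Within a split, $A_j$ and $B_j$ are uncorrelated, since $\hat e_T'X_T\psi=0$. Across splits their covariance is $O_p(1/n)$, by the Cauchy-Schwarz inequality. Hence

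$$
\mathbf B_j=\Lambda\mathbf A_j+\mathbf B_j^\perp,\qquad\|\Lambda\|=O_p(m/n),
$$

where $\Lambda$ does not depend on $j$ and $\mathbf B_j^\perp$ is conditionally independent of $\mathbf A_j$.

The conditional variance of $B_j$ is $\|\hat e_V\|^2/d^2+\psi'G\psi/m$. On $\alpha_0$ we have $\sqrt m\,\psi=-\sqrt m\,a_0+o_p(1)$, which converges in law to $N(0,I_k)$. The entries of $\Lambda\mathbf A_j$ have variance $o_p(1/n)$. Therefore $\omega^2=E(\|\mathbf B_j^\perp\|^2\mid\mathcal F)$ satisfies

$$
\frac{m\omega^2}{m/n+1/m}\ \text{ is bounded away from }0\text{ and }\infty\text{ in probability.} \tag{6.14}
$$

Suppose that (4.1) holds. With probability tending to one, the conditional density of $\mathbf A_j$ is at most $Cm^{N/2}$, and then

$$
P\{\|\mathbf A_j\|\le4\|\mathbf B_j^\perp\|\mid\mathcal F\}\le C(m\omega^2)^{N/2}.
$$

By (6.14) and a union bound, with probability tending to one, $\|\mathbf B_j\|<\|\mathbf A_j\|/3$ for all $j\notin\alpha_0$. Then (6.13) is positive for every $\alpha\ne\alpha_0$.

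Conversely, suppose that the left side of (4.1) is bounded away from zero along a subsequence. By (F2) and Markov's inequality, $\omega/2\le\|\mathbf B_j^\perp\|\le4\omega$ with conditional probability at least $1/8$. Since $m\omega^2\to_p0$, with probability tending to one the density of $\mathbf A_j$ is at least $m^{N/2}/C$ on the ball of radius $5\omega$ about zero. So the event

$$
\big\{\omega/2\le\|\mathbf B_j^\perp\|\le4\omega,\ \|\mathbf A_j-\mathbf B_j^\perp\|\le\omega/8\big\}
$$

has conditional probability at least $(m\omega^2)^{N/2}/C$. These events are conditionally independent over $j\notin\alpha_0$. By (6.14), at least one occurs with probability bounded away from zero along the subsequence. For such a $j$, once $\|\Lambda\|$ is small,

$$
\|\mathbf A_j\|^2-2\mathbf A_j'\mathbf B_j=\|\mathbf A_j-\mathbf B_j\|^2-\|\mathbf B_j\|^2\le-\omega^2/5 .
$$

For $\alpha=\alpha_0\cup\{j\}$, the remainder in (6.13) is $o_p(\omega^2)$. Hence $CV(\alpha)<CV(\alpha_0)$ with probability bounded away from zero along the subsequence, and CV is not consistent. ∎

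## References

Arlot, S. and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**(208), 1-50.

Burman, P. (1989). A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* **76**, 503-514.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837-1875.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759-771.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1**, 317-366. North-Holland, Amsterdam.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* **29**, 1607-1630.

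Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947-1975.

Geisser, S. (1975). The predictive sample reuse method with applications. *J. Amer. Statist. Assoc.* **70**, 320-328.

Kim, Y., Kwon, S. and Choi, H. (2012). Consistent model selection criteria on high dimensions. *J. Mach. Learn. Res.* **13**, 1037-1057.

Lei, J. (2020). Cross-validation with confidence. *J. Amer. Statist. Assoc.* **115**, 1978-1997.

Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* **66**, 2517-2532.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211-227.

Picard, R. R. and Cook, R. D. (1984). Cross-validation of regression models. *J. Amer. Statist. Assoc.* **79**, 575-583.

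Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88**, 486-494.

Shao, J. (1997). An asymptotic theory for linear model selection (with discussion). *Statist. Sinica* **7**, 221-264.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44**, 1038-1068.

Yang, Y. (2007). Consistency of cross validation for comparing regression procedures. *Ann. Statist.* **35**, 2450-2473.

Zhang, P. (1993). Model selection via multifold cross validation. *Ann. Statist.* **21**, 299-313.

Zhang, Y. and Yang, Y. (2015). Cross-validation for selecting a model selection procedure. *J. Econometrics* **187**, 95-112.
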